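# The Value of Mallows Smoothing: A Sharp Threshold for Predicting Choice from Stock-Out Data

Claude

*Autonomous unpublished manuscript*

Retailers seldom run out of more than a few products at once, yet they use their sales records to evaluate much smaller assortments. Under a rank-based choice model, such extrapolation can fail completely. Désir, Goyal, Jagabathula, and Segev (2021) found experimentally that smoothing the rankings with Mallows noise improves it. We determine how much smoothing can achieve.

Let demand for $n$ products follow any mixture of Mallows models whose concentration parameters are at most $\theta$, and suppose that choice probabilities are known whenever at most $\ell$ products are missing. We give an explicit linear formula that predicts the choice probabilities of every assortment, with a relative error bound that does not depend on the number of segments. We also prove a nearly matching lower bound for all methods. The bounds reveal a phase transition. For $\theta=\gamma\ln n/n$, any fixed accuracy requires $\Theta(n^{\gamma/2})$ stock-outs when $\gamma<2$, and $(1-2/\gamma+o(1))n$ when $\gamma>2$. For bounded $\theta n$, we determine the exponent of the sample complexity up to a constant factor. Finally, with $K$ segments, any positive amount of smoothing makes $O(K)$ stock-outs sufficient to determine all choice probabilities exactly.

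*Key words:* Choice Model, Mallows Model, Stock-Outs, Identification, Polynomial Approximation

## 1. Introduction

How would customers respond to an assortment that has never been offered? A firm must answer this question before it can optimize its assortment, and its data are usually poorly suited to the task. When service levels are high, customers see all $n$ products apart from a few that are out of stock. If at most $\ell$ are missing, each customer buys one of her $\ell+1$ favorites, and the rest of her preference list leaves no trace.

For a general distribution over rankings, this loss cannot be repaired. Two rankings that differ only in their last two positions produce the same choice from every assortment with three or more products, and opposite choices from one pair. Even a population with a single ranking may therefore require $\ell=n-2$.

This failure to generalize was one of the two reasons that Désir et al. (2021) gave for replacing each ranking by a Mallows distribution centered at it. Their case study trains on the assortments with at most $\ell\le4$ stock-outs, predicts pairwise choices, and reports clear gains from smoothing. Their theorems concern a later stage, namely computing choice probabilities and optimizing assortments once the model is known. They do not address whether stock-out data determine the predictions of a smoothed model, how many stock-outs this takes, or how much smoothing it requires. We answer these questions.

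### 1.1. Our contributions

We provide (a) a predictor that is valid for all mixtures, (b) a matching lower bound and the resulting threshold, (c) upper and lower bounds on sample size, and (d) exact identification for mixtures with few segments.

**A predictor for all mixtures.** In Section 3, we express every choice probability as the total mass of a nonnegative measure on the real line. The stock-out data reveal the moments of orders $1,\dots,\ell+1$ of this measure. Polynomial extrapolation then predicts every choice probability with relative error at most $2\tanh(\theta n/4)^{\ell+1}$. No mixture is fitted. The number of segments, their modal rankings, and their individual concentration parameters may all be unknown, and only the upper bound $\theta$ is used.

**The threshold.** In Section 4, we show that this predictor is essentially optimal. Let $A(\ell)$ be the largest total variation distance, on any assortment, between two mixtures that agree whenever at most $\ell$ products are missing. For $1/n\le\theta\le1$ and $\ell\le n-3$,

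$$
e^{-O(\Lambda+\sqrt\Lambda)}\le A(\ell)\le \operatorname{sech}\Lambda,\qquad\text{where}\quad \Lambda=\min\{\ell+1,1/\theta\}\cdot e^{-\theta(n-\ell)/2}.
$$

When $\Lambda$ is large, the data nearly determine all choice probabilities. When $\Lambda$ is small, the same data can be consistent with a pairwise probability near 0 and with one near 1. This yields the phase transition at $\theta=2\ln n/n$.

**Sample size.** For fixed $\beta=\theta n\ge1$ and small fixed accuracy $\epsilon$, we prove that $n^{\Theta(e^{\beta/2}\ln(1/\epsilon))}$ customers are necessary and sufficient. The lower bound allows the firm to withhold up to $\sqrt n$ adaptively chosen products from each customer.

**Few segments.** In Section 5, we remove the bound on concentration. Two $K$-segment mixtures that agree under $2K-1$ stock-outs agree on all assortments, provided $n\ge8K+4$. Hence $O(K)$ stock-outs suffice for every $n$. We also show that $\Omega(\sqrt K)$ can be necessary.

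### 1.2. Directly-related literature

The model, the data collection, and the prediction task come from Désir et al. (2021). Our analysis also follows their dynamic program in tracking the position of the chosen product under repeated insertion. Rieger and Segev (2024) improved their optimization results, again for a known model.

The closest extrapolation guarantee is that of Blanchet et al. (2016). They calibrate a Markov chain to the data with $\ell=1$ and bound its error in terms of the true model and the target assortment. Farias et al. (2013), Sturt (2021), and Scheid et al. (2026) study the set of predictions consistent with given data. We determine the worst-case width of that set under smoothing. Chierichetti et al. (2024) treat the opposite direction: without smoothing, assortments of size up to $\Theta(\sqrt n)$ are necessary and sufficient to predict all others to small constant error.

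The learning algorithms of Liu and Moitra (2018) and Mao and Wu (2022) apply to a fixed number of Mallows segments and use rankings, or several comparisons from the same respondent. Feng and Tang (2022) obtain tractable estimation from choices by changing the distance function. Here the distance is Kendall's, and each customer reveals one choice.

Several of our tools are classical. Recovering predecessor sets by Möbius inversion goes back to Block and Marschak (1960) and Falmagne (1978). Chebyshev extrapolation, paired with a lower bound from duality, appears in Linial and Nisan (1990) and Wu and Yang (2019). Placing roots at outlying nodes is standard in the analysis of conjugate gradients (Axelsson and Lindskog 1986). Claim 4(i) is the known fact that $O(K)$ moments determine a mixture of $K$ product distributions. Chen and Moitra (2019) discuss it and prove a $\sqrt K$ lower bound in that setting. Our main new ingredient is the positivity statement in Lemma 1.

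## 2. Model and Problem Statement

### 2.1. Definitions

**Notation.** The universe $\mathcal U$ has $n$ products, one of which may be the no-purchase option. A ranking is a bijection $\sigma:\mathcal U\to\{1,\dots,n\}$, and the *predecessors* of $a$ are the products $i$ with $\sigma(i)<\sigma(a)$. A customer chooses $a$ from $S$ when $a\in S$ has no predecessor in $S$. We denote the probability of this event by $\mathbb P(a|S)$. Given $\theta>0$, we write

$$
q=e^{-\theta},\qquad (q)_m=\prod_{i=1}^m(1-q^i),\qquad \binom{m}{k}_q=\frac{(q)_m}{(q)_k(q)_{m-k}}.
$$

**Mallows model.** The model with modal ranking $\omega$ and concentration $\theta$ gives $\sigma$ probability proportional to $q^{\operatorname{dist}(\sigma,\omega)}$, where $\operatorname{dist}$ counts oppositely ordered pairs (Mallows 1957). We use two standard samplers (Fligner and Verducci 1986, Doignon et al. 2004).

- *Top-down.* When $m$ products remain, place the $i$-th of them in modal order next, with probability $q^{i-1}(1-q)/(1-q^m)$.
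- *Insertion.* Start from any product and add the others so that those present always form an interval of $\omega$. A newcomer that is modally first is inserted with $i$ products ahead of it, with probability proportional to $q^i$. A newcomer that is modally last is inserted with $i$ products behind it, with the same probability.

In both samplers, each ranking arises from exactly one sequence of moves, and the exponents of $q$ add up to its distance from $\omega$.

**Mixtures.** Let $\mathcal M_\theta$ be the class of all finite mixtures of Mallows models whose segments have concentration parameters $\theta_k\in[0,\theta]$. It contains every distribution over rankings after smoothing at level $\theta$.

### 2.2. Problem statement

Let $\mathcal C_\ell$ be the collection of assortments with at least $n-\ell$ products. We are given the choice probabilities on $\mathcal C_\ell$ and wish to predict the others. Sampling error is treated in Section 4.3. Define the *ambiguity*

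$$
A_s(\ell)=\sup\ \frac12\sum_{a\in S}\big|\mathbb P(a|S)-\mathbb P'(a|S)\big|,\qquad A(\ell)=\max_{2\le s\le n}A_s(\ell),
$$

where the supremum is over assortments of size $s$ and pairs of models in $\mathcal M_\theta$ that agree on $\mathcal C_\ell$. No method can guarantee total variation error below $A(\ell)/2$.

Our bounds are stated through the value of a small linear program:

$$
\rho(N,d)=\min\Big\{\max_{p=0,\dots,N}|R(q^p)|\ :\ R\text{ a polynomial},\ \deg R\le d,\ R(0)=1\Big\}.\tag{1}
$$

This value is nondecreasing in $N$ and vanishes when $d>N$.

## 3. Choice Probabilities

The goal of this section is the following result.

**Theorem 1.** *Let $a\in S$ and $|S|=s\ge2$. There is an explicit linear function $\hat{\mathbb P}(a|S)$ of the probabilities $\mathbb P(a|S')$, for $S\subseteq S'\in\mathcal C_\ell$, such that every model in $\mathcal M_\theta$ satisfies*

$$
\big|\hat{\mathbb P}(a|S)-\mathbb P(a|S)\big|\le\rho(n-s,\ell+1)\cdot\mathbb P(a|S).
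$$

*Consequently, $A_s(\ell)\le\rho(n-s,\ell+1)$.*

Only supersets of $S$ are used. Thus, if $S$ contains the no-purchase option, so does every assortment that the predictor consults.

### 3.1. A structural property

Let $u_t$ be the probability that $a$ has exactly $t$ predecessors, none of them in $S$. Then $\mathbb P(a|S)=\sum_tu_t$. The data will give us $u_0,\dots,u_\ell$, so we need a constraint that ties the remaining terms to these.

For any vector $u=(u_0,\dots,u_{m-1})$, define

$$
Z_{m,t}=\frac{q^{t(t+1)/2}(q)_m}{(q)_t(q)_{m-1-t}},\qquad F_u(z)=\sum_tZ_{m,t}u_tz^t,\qquad \hat u(z)=\frac{F_u(z)}{\prod_{i=0}^m(1+q^iz)}.
$$

Also let

$$
b_{s,p}(z)=\frac{(1-q^s)\,q^p}{\prod_{i=p}^{p+s}(1+q^iz)}.
$$

We denote by $\mathcal K(m,s)$ the set of vectors $u\in\mathbb R^m$ such that $\hat u=\sum_{p=0}^{m-s}\mu_pb_{s,p}$ for some $\mu\ge0$. This is a closed convex cone.

**Lemma 1.** *For every model in $\mathcal M_\theta$ and every $a\in S$, the vector $u$ lies in $\mathcal K(n,s)$. Its coefficients satisfy $\sum_p\mu_p=\mathbb P(a|S)$.*

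The cone is defined by the upper bound $\theta$ alone, yet it contains the vectors of all segments with smaller concentration. We prove the lemma in Section 3.3, after showing how it is used.

### 3.2. The predictor

If $\ell\ge n-s$, then $S$ is itself observed. Otherwise, let $R(y)=1-\sum_{k=1}^{\ell+1}\lambda_ky^k$ attain $\rho(n-s,\ell+1)$.

> **Algorithm 1** Predicting $\mathbb P(a|S)$ from $\mathcal C_\ell$
>
> 1. For $j=0,\dots,\ell$, let $\bar P_j$ be the average of $\mathbb P(a|\mathcal U\setminus O)$ over the sets $O\subseteq\mathcal U\setminus S$ of size $j$.
> 2. For $t=0,\dots,\ell$, compute
> $$u_t=\binom{n-s}{t}\sum_{j=0}^t(-1)^{t-j}\binom tj\bar P_j.$$
> 3. For $k=0,\dots,\ell$, compute
> $$M_{k+1}=\frac{1}{(1-q^s)\binom{s+k}{k}_q}\sum_{t=0}^k(-1)^tZ_{n,t}\binom{n+k-t}{k-t}_qu_t.$$
> 4. Return $\hat{\mathbb P}(a|S)=\sum_{k=1}^{\ell+1}\lambda_kM_k$.

*Proof of Theorem 1.* Product $a$ is chosen from $\mathcal U\setminus O$ exactly when $O$ contains all its predecessors. A random $j$-subset of $\mathcal U\setminus S$ contains a given $t$-subset with probability $\binom jt/\binom{n-s}t$. Hence $\bar P_j=\sum_tu_t\binom jt/\binom{n-s}t$, and step 2 is binomial inversion.

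Next, compare the coefficients of $z^k$ in $\hat u=\sum_p\mu_pb_{s,p}$, using the $q$-binomial series

$$
\prod_{i=0}^m(1+q^iz)^{-1}=\sum_{k\ge0}\binom{m+k}{k}_q(-z)^k.
$$

The comparison shows that step 3 computes $M_{k+1}=\sum_p\mu_pq^{p(k+1)}$. Therefore,

$$
\mathbb P(a|S)-\hat{\mathbb P}(a|S)=\sum_{p=0}^{n-s}\mu_pR(q^p).
$$

The error bound follows because $\mu$ is nonnegative with total mass $\mathbb P(a|S)$.

Two models that agree on $\mathcal C_\ell$ have the same prediction. They therefore satisfy $|\mathbb P(a|S)-\mathbb P'(a|S)|\le\rho(n-s,\ell+1)\,(\mathbb P(a|S)+\mathbb P'(a|S))$. Summing over $a$ gives the bound on $A_s(\ell)$. $\square$

### 3.3. Proof of Lemma 1

By convexity, it suffices to treat one segment, with concentration $\alpha\theta$. By continuity, we may assume $0<\alpha<1$.

Generate the ranking by insertion, starting from $a$. In this subsection, $m$ is the number of products currently present, $s$ is the number of these that belong to $S$, and $u$ refers to the current ranking. We prove by induction that $u\in\mathcal K(m,s)$. Initially $m=s=1$ and $\hat u=b_{1,0}$.

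If $a$ has $t$ predecessors, the newcomer lands ahead of it with probability

$$
g(t)=\frac{1-q^{\pm\alpha(t+1)}}{1-q^{\pm\alpha(m+1)}}.
$$

The sign is $+$ when the newcomer is modally first, and $-$ when it is modally last. The next vector is $u'$ if the newcomer belongs to $S$ and $u''$ otherwise, where

$$
u'_t=(1-g(t))u_t,\qquad u''_t=u'_t+g(t-1)u_{t-1},\qquad u_{-1}=u_m=0.\tag{2}
$$

We first eliminate $\alpha$. For $c>0$, put

$$
g_c(t)=\frac{1-q^{t+1}}{1+cq^{t+1}}\cdot\frac{1+cq^{m+1}}{1-q^{m+1}}.
$$

**Claim 1.** *For either sign, $g=\int g_c\,d\nu(c)$ for some probability measure $\nu$ on $(0,\infty)$.*

*Proof.* For $0<|\alpha|<1$ and $0<y<1$,

$$
1-y^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{1-y}{1+cy}\cdot\frac{c^{-\alpha}}{1+c}\,dc.
$$

This follows from Euler's integral $\int_0^\infty c^{-x}(1+c)^{-1}dc=\pi/\sin\pi x$, valid for $0<x<1$. For $\alpha>0$, write $\frac{1-y}{(1+c)(1+cy)}$ as $\frac1{1+c}-\frac y{1+cy}$. For $\alpha<0$, write it as $\frac1c\big(\frac1{1+cy}-\frac1{1+c}\big)$. Dividing the identity at $y=q^{t+1}$ by the identity at $y=q^{m+1}$ proves the claim. $\square$

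The updates (2) are affine in $g$, so the next claim completes the induction.

**Claim 2.** *If $u\in\mathcal K(m,s)$ and $g=g_c$, then $u'\in\mathcal K(m+1,s+1)$ and $u''\in\mathcal K(m+1,s)$.*

*Proof.* Write $N=m-s$, $b_p=b_{s,p}$, $\hat u=\sum_p\mu_pb_p$, and

$$
\Gamma=\frac{1+cq^{m+1}}{1+c}\in(q^{m+1},1).
$$

*Step 1: Transforming the update.* Direct calculation gives

$$
1-g_c(t)=\frac{(1+c)q^{t+1}}{1+cq^{t+1}}\cdot\frac{1-q^{m-t}}{1-q^{m+1}},
$$

$$
Z_{m+1,t}\,\frac{1-q^{m-t}}{1-q^{m+1}}=Z_{m,t},\qquad Z_{m+1,t+1}\,\frac{1-q^{t+1}}{1-q^{m+1}}=q^{t+1}Z_{m,t}.
$$

With $v_t=u_t/(1+cq^{t+1})$, it follows that

$$
F_u(z)=F_v(z)+cqF_v(qz),\qquad F_{u'}(z)=(1+c)qF_v(qz),\qquad F_{u''}(z)=(1+\Gamma z)F_{u'}(z).
$$

Let $h=\widehat{u'}$. Eliminating $F_v$, we obtain

$$
(1+c)\hat u(z)=q^{-1}(1+z/q)\,h(z/q)+c(1+q^{m+1}z)\,h(z),\qquad \widehat{u''}(z)=(1+\Gamma z)\,h(z).\tag{3}
$$

*Step 2: A newcomer in $S$.* Put $e_p=q^p(1-q^s)b_{s+1,p}$. Then $e_p(z/q)=q^2e_{p-1}(z)$. Clearing denominators shows that, for every real $\zeta$,

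$$
(1+\zeta z)\,e_p=(q^p-\zeta)\,b_p+(\zeta/q-q^{p+s})\,b_{p+1}.\tag{4}
$$

The functions $e_0,\dots,e_N$ are linearly independent, since each has a pole that no later one has. Over the common denominator $\prod_{i=0}^{m+1}(1+q^iz)$, their numerators therefore form a basis of the polynomials of degree at most $N$. As $\deg F_{u'}\le\deg F_u\le N$, we can write $h=\sum_{p=0}^Nx_pe_p$. Set $x_{-1}=x_{N+1}=0$.

Substituting (4) into (3) and comparing the coefficients of $b_p$ gives, for $0\le p\le N$,

$$
(1+c)\mu_p=\big[q^{-1}-q^{p+s}+c(q^p-q^{m+1})\big]x_p-(1-q^{p+1})x_{p+1}-c(q^{p+s-1}-q^m)x_{p-1}.\tag{5}
$$

The off-diagonal entries of this system are nonpositive, and the column of $x_p$ has sum

$$
(q^{-1}-1)+(1+c)q^p(1-q^s)+cq^m(1-q)>0.
$$

If some $x_p$ were negative, summing (5) over all such $p$ would give a negative right side and a nonnegative left side. Hence $x\ge0$, and $u'\in\mathcal K(m+1,s+1)$.

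*Step 3: A newcomer outside $S$.* By (3) and (4), $\widehat{u''}=\sum_{p=0}^{N+1}w_pb_p$, where

$$
w_p=(q^p-\Gamma)\,x_p+q^{-1}(\Gamma-q^{p+s})\,x_{p-1}.
$$

Call $p\in\{0,\dots,N+1\}$ *central* if $q^{p+s}\le\Gamma\le q^p$. The central indices form a nonempty interval, and $w_p\ge0$ for each of them.

To move outward from this interval, we rewrite (5). For $0\le p\le N$ with $\Gamma\notin[q^{p+s},q^{p+1}]$,

$$
\frac{1-q^{p+1}}{\Gamma-q^{p+1}}\,w_{p+1}-\frac{c(q^{p+s}-q^{m+1})}{\Gamma-q^{p+s}}\,w_p=(1+c)\mu_p+\frac{(1-\Gamma)q^p(1-q^s)(q^{p+1}-q^{p+s})}{(\Gamma-q^{p+1})(\Gamma-q^{p+s})}\,x_p.\tag{6}
$$

To verify (6), note that the coefficients of $x_{p+1}$ and $x_{p-1}$ on its left side agree with those in (5). The coefficient of $x_p$ exceeds the one in (5) by

$$
q^p(1-q^s)\left[\frac{1-\Gamma}{\Gamma-q^{p+1}}-\frac{c(\Gamma-q^{m+1})}{\Gamma-q^{p+s}}\right],
$$

and $c(\Gamma-q^{m+1})=1-\Gamma$.

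The right side of (6) is nonnegative. If $p+1$ lies to the right of the central interval, then $\Gamma>q^{p+1}$. Both fractions on the left of (6) are then positive, so $w_p\ge0$ implies $w_{p+1}\ge0$. If $p$ lies to the left of the central interval, then $\Gamma<q^{p+s}$. Both fractions are then negative, so $w_{p+1}\ge0$ implies $w_p\ge0$. Thus $w\ge0$. $\square$

It remains to show that $\sum_tu_t=\sum_p\mu_p$. By linearity, we need only check that the vector in $\mathbb R^n$ with transform $b_{s,p}$ has sum one. The vector $(1,0,\dots,0)\in\mathbb R^s$ has transform $b_{s,0}$, and the update $u\mapsto u''$ preserves sums. By (3), this update gives $\widehat{u''}(z)=q\hat u(qz)$ in the limit $c\to0$, which maps $b_{s,j}$ to $b_{s,j+1}$. In the limit $c\to\infty$, it gives $\widehat{u''}=\hat u$. Applying the first limit $p$ times and the second $n-s-p$ times completes the proof of Lemma 1. $\square$

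### 3.4. Decision quality

Because the error in Theorem 1 is relative, it carries over to revenues at any prices.

**Corollary 1.** *Fix nonnegative prices and any family of feasible assortments, and let $\rho=\rho(n-2,\ell+1)$. Under every model in $\mathcal M_\theta$, a feasible assortment that maximizes predicted revenue earns at least $(1-\rho)/(1+\rho)$ times the optimal revenue.*

*Proof.* Singletons are predicted exactly. For every other assortment, predicted revenue is within a factor $1\pm\rho$ of true revenue. $\square$

## 4. Value of Smoothing: Matching Bounds

We now show that Theorem 1 is essentially optimal, and then evaluate its guarantee.

### 4.1. Indistinguishable populations

**Theorem 2.** *For every $2\le s\le n$,*

$$
\tanh\!\big(\theta(s-1)/4\big)\cdot\rho(n-s,\ell+1)\ \le\ A_s(\ell)\ \le\ \rho(n-s,\ell+1).
$$

*The left side is also a lower bound on $A_2(\ell)$. Both lower bounds are witnessed by two mixtures whose segments all have concentration $\theta$ and whose ordered top-$(\ell+1)$ lists have the same distribution.*

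In particular, the ratio of the two bounds tends to one as $\theta s$ grows.

*Proof.* The upper bound is Theorem 1. Let $N=n-s$, $d=\ell+1$, and $\rho=\rho(N,d)$. We may assume $d\le N$. The dual of (1) supplies numbers $\xi_0,\dots,\xi_N$ with

$$
\sum_p|\xi_p|=1,\qquad\sum_p\xi_p=\rho,\qquad\sum_p\xi_pq^{pk}=0\quad(1\le k\le d).\tag{7}
$$

*Construction.* Fix an ordered set $S$ of size $s$. Let $D_p^+$ be the mixture whose modal rankings place $S$, in order, at positions $p+1,\dots,p+s$, and arrange the other products uniformly at random. Define $D_p^-$ in the same way with $S$ reversed. The first population draws $p$ with probability $|\xi_p|$ and uses the sign of $\xi_p$. The second uses the opposite sign. Their difference is $\sum_p\xi_p(D_p^+-D_p^-)$.

*The top lists agree.* A ranking is determined by three objects: its *pattern*, which records the positions occupied by $S$; the order within $S$; and the order of the other products. In a modal ranking, each outside product compares in the same way with all members of $S$. Hence, under $D_p^\pm$, the order within $S$ is Mallows and independent of the other two objects. Averaging over modal rankings makes the outside order uniform and independent of the pattern. The law of the pattern depends on $p$ but not on the sign.

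Now sample top-down. Suppose that $m$ products remain, including $s'$ members of $S$ and $p'$ products modally ahead of $S$. Put $y=q^{p'}$. The next product comes from ahead of $S$, from $S$, or from behind $S$ with respective probabilities

$$
\frac{1-y}{1-q^m},\qquad\frac{y(1-q^{s'})}{1-q^m},\qquad\frac{yq^{s'}-q^m}{1-q^m}.
$$

The first move replaces $y$ by $y/q$, and the other two leave it unchanged. Thus the probability of any pattern in the first $d$ positions is a polynomial of degree at most $d$ in $q^p$. If that pattern includes a member of $S$, the polynomial has no constant term, and (7) cancels it. If it does not, the corresponding lists are equally likely under $D_p^+$ and $D_p^-$. The two populations therefore have the same distribution of top-$d$ lists, and so they agree on $\mathcal C_\ell$.

*The predictions differ.* Let $j=\lfloor s/2\rfloor$, and consider the event that the choice from $S$ is one of its first $j$ members. Its probabilities under $D_p^+$ and $D_p^-$ differ by

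$$
\frac{(1-q^j)(1-q^{s-j})}{1-q^s}\ge\frac{1-q^j}{1+q^j}\ge\tanh\big(\theta(s-1)/4\big).
$$

This difference does not depend on $p$, so the two populations differ by $\rho$ times it.

For $A_2(\ell)$, use the first and last members of $S$. Two products at modal distance $k$ keep their order with probability $H(k+1)-H(k)$, where $H(x)=x/(1-e^{-\theta x})$ (Mallows 1957; see also Désir et al. 2021, Appendix F.4). With $w=\theta x/2$,

$$
2H'(x)-1=\coth w-\frac{w}{\sinh^2w}\ge\coth w-\frac1{\sinh w}=\tanh\frac w2.
$$

Reversing the modal order of the two products therefore changes their pairwise probability by at least $\tanh(\theta k/4)$. Taking $k=s-1$ finishes the proof. $\square$

The same construction limits decision quality. Take $s=2k+1$, and let the middle member of $S$ be the no-purchase option. Give the two end members price one and all other products price zero, and allow one product to be offered. Any fixed decision then earns at most a fraction $(1-\rho')/(1+\rho')$ of the optimum in one of the two populations, where $\rho'=\tanh(\theta k/4)\,\rho(n-2k-1,\ell+1)$.

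### 4.2. The threshold

The next claim estimates $\rho$ from both sides. Its proof is in Appendix A.

**Claim 3.** *Let $1\le d\le N$.*

*(i) For every $1\le j\le d$,*
$$\rho(N,d)\le\operatorname{sech}\Big(j\ln\coth\frac{\theta(N-d+j)}4\Big).$$
*This bound is achieved by a polynomial whose roots all lie in $[q^N,1]$.*

*(ii) With $J=\min\{d,\lceil2/\theta\rceil\}$ and $\eta=\min\{1/\theta,\ J(e^{\theta(N-d+1)}-1)^{-1/2}\}$, we have $\rho(N,d)\ge\operatorname{sech}(\pi\eta)$.*

Taking $j=d$ gives $\rho(N,d)\le2\tanh(\theta N/4)^d$. For illustration, the case study of Désir et al. has $n=11$ alternatives. With $\ell=4$ and $e^{-\theta}=0.8$, a value within their fitted range, exact data determine every choice probability to relative error 4.3%.

**Theorem 3.** *Let $\Lambda=\min\{\ell+1,1/\theta\}\cdot e^{-\theta(n-\ell)/2}$. There is an absolute constant $C$ such that, for all $1/n\le\theta\le1$ and $0\le\ell\le n-3$,*

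$$
e^{-C(\Lambda+\sqrt\Lambda)}\le A_2(\ell)\le A(\ell)\le\rho(n-2,\ell+1)\le\operatorname{sech}\Lambda.
$$

*Proof.* Apply Claim 3(i) with $N=n-2$, $d=\ell+1$, and $j=\min\{d,\lceil1/\theta\rceil\}$. We have $N-d+j\le n-\ell+1/\theta$ and $\ln\coth(x/4)\ge2e^{-x/2}$. The argument of $\operatorname{sech}$ is therefore at least $2e^{-1/2}\Lambda\ge\Lambda$. The lower bound follows from Theorem 2 and Claim 3(ii) with a suitable choice of $s$, given in Appendix B. $\square$

Let $\ell^*$ be the least $\ell$ for which $A(\ell)\le\epsilon$.

**Corollary 2.** *Fix $\epsilon\in(0,1)$ and let $n\to\infty$.*

*(a) If $\theta=\beta/n$ with $\beta\ge1$ fixed, and $\epsilon\le1/2$, then $\ell^*+1=\Theta(e^{\beta/2}\ln(1/\epsilon))$, with absolute constants.*

*(b) If $\theta=\gamma\ln n/n$ with $0<\gamma<2$, then $\ell^*=\Theta(n^{\gamma/2})$.*

*(c) If $\theta=\gamma\ln n/n$ with $\gamma>2$, then $\ell^*=(1-2/\gamma+o(1))\,n$.*

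*Proof.* The function $A(\ell)$ is nonincreasing, so it suffices to evaluate $\Lambda$ and apply Theorem 3. In (a), $\Lambda\to(\ell+1)e^{-\beta/2}$ for fixed $\ell$. In (b), $\Lambda\to x$ when $\ell\sim xn^{\gamma/2}$. In (c), $\Lambda\sim n^{\gamma x/2}/(\gamma\ln n)$ when $\ell=\lfloor(1-2/\gamma+x)n\rfloor$ and $|x|$ is small. This tends to zero for $x<0$ and to infinity for $x>0$. $\square$

### 4.3. Finite samples

Suppose now that each customer draws a fresh ranking and reveals a single choice.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix $\beta\ge1$ and $0<\epsilon\le\epsilon_0$, and put $\kappa=e^{\beta/2}\ln(1/\epsilon)$. For all sufficiently large $n$, the following hold over $\mathcal M_{\beta/n}$, with absolute implied constants.*

*(a) The choices of $n^{O(\kappa)}$ customers, each facing $O(\kappa)$ stock-outs, suffice to predict all choice probabilities simultaneously within a factor $1\pm\epsilon$, with probability at least $2/3$.*

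*(b) Suppose an adaptive procedure withholds at most $\sqrt n$ products from each customer, and estimates one specified pairwise probability within additive error $\epsilon$ with probability at least $2/3$. Then it needs $n^{\Omega(\kappa)}$ customers.*

The proof is in Appendix C. At fixed accuracy, extrapolation thus has polynomial cost, and no method can avoid the growth of the exponent.

## 5. Exact Prediction with Few Segments

The populations in Theorem 2 have many segments. With few segments, any finite concentration is enough for exact identification.

**Theorem 5.** *Consider two mixtures, each with at most $K$ Mallows segments, having arbitrary weights, modal rankings, and concentration parameters in $[0,\infty)$. If $n\ge8K+4$ and they agree on $\mathcal C_{2K-1}$, then they agree on all assortments. Hence, for every $n$, agreement on $\mathcal C_{8K+1}$ suffices. The same holds if hypothesis and conclusion are both restricted to assortments containing the no-purchase option.*

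### 5.1. Structural properties

Fix $a$, and let $f(T)$ be the probability that $T$ is exactly its set of predecessors. Since $\mathbb P(a|\mathcal U\setminus O)=\sum_{T\subseteq O}f(T)$, knowing the choice probabilities of $a$ on $\mathcal C_\ell$ is equivalent to knowing $f(T)$ for $|T|\le\ell$.

For a single segment, put $x=e^{-\theta_k}$, $[m]=1+x+\dots+x^{m-1}$, $[m]!=[1]\cdots[m]$, and $t=|T|$. There are $\sum_{i\in T}\omega(i)-t(t+1)/2$ inversions between $T$ and its complement. There are $\omega(a)-1-|\{i\in T:\omega(i)<\omega(a)\}|$ inversions between $a$ and its successors. Summing over the orders of the predecessors and of the successors gives

$$
f(T)=x^{\omega(a)-1}\,\Psi_t(x)\prod_{i\in T}x^{\bar\omega(i)},\qquad\Psi_t(x)=\frac{[t]!\,[n-1-t]!}{x^{t(t+1)/2}\,[n]!}>0,\tag{8}
$$

where $\bar\omega(i)=\omega(i)-\mathbb 1[\omega(i)<\omega(a)]$.

For $I\subseteq\mathcal U$, an *exponential of type $x$* is a function $T\mapsto v^T=\prod_{i\in T}v(i)$ on the subsets of $I$, where $v(i)=x^{\bar\omega(i)}$ for some injection $\bar\omega:I\to\{0,\dots,n\}$. The factor $\Psi_t(x)$ varies with the type, so the usual moment argument does not apply to (8) directly. We will first separate the types.

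Write $(E_ig)(T)=g(T\cup\{i\})$. Whenever such operators are applied, the result is considered only on sets that avoid the products involved.

**Claim 4.** *Let $g$ be a linear combination of $L$ exponentials of type $x$.*

*(i) If $g(T)=0$ whenever $|T|<L$, then $g\equiv0$.*

*(ii) If $|I|\ge n/2+2L$ and $g(T)=\phi(|T|)\,v^T$ for some function $\phi$ and some $v$ of type $x'\ne x$, then $g\equiv0$.*

*Proof.* Let the exponentials be $v_1,\dots,v_L$. For distinct $i_1,\dots,i_L$, the operator $\prod_k(E_{i_k}-v_k(i_k))$ annihilates $g$. This expresses the value of $g$ on any set of size at least $L$ through its values on proper subsets, which proves (i).

For (ii), put $w_k=v_k/v$. We first show that $w_k$ takes any one value at most $n/2+1$ times. If two products share a value, then $x^\Delta=(x')^{\Delta'}$, where $\Delta$ and $\Delta'$ are the nonzero differences of their exponents. This forces $x,x'<1$, and $\Delta'/\Delta=\ln x/\ln x'$ is a fixed positive rational other than one. In lowest terms, its numerator or its denominator is at least two. On a level set of $w_k$, one of the two injections therefore stays in a single residue class modulo an integer that is at least two. The bound follows.

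We can consequently choose disjoint pairs $(i_k,j_k)$ with $w_k(i_k)\ne w_k(j_k)$, for $k=1,\dots,L$. The function $\phi(|T|)$ is a linear combination of the $w_k^T$, so it is annihilated by $\prod_k\big(w_k(j_k)E_{i_k}-w_k(i_k)E_{j_k}\big)$. That is,

$$
\prod_k\big(w_k(j_k)-w_k(i_k)\big)\cdot\phi(t+L)=0\qquad(0\le t\le|I|-2L).
$$

Since $n\ge|I|\ge n/2+2L$ implies $|I|\ge4L$, the function $\phi$ vanishes at $L$ consecutive integers. The operator $\prod_k(E_{i_k}-w_k(i_k))$ also annihilates $\phi(|T|)$. This gives a linear recurrence of order $L$ for $\phi$ on $\{0,\dots,|I|\}$, whose first and last coefficients are nonzero. Hence $\phi\equiv0$. $\square$

### 5.2. Proof of Theorem 5

We prove the following statement by induction on $L$.

> For each type $x$, let $g_x$ be a linear combination of exponentials of type $x$, with at most $L$ terms over all types. Suppose that $|I|\ge n/2+2L$, and that $\sum_x\psi_{|T|}(x)g_x(T)=0$ whenever $|T|<L$, for some nonzero numbers $\psi_t(x)$. Then every $g_x$ is identically zero.

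Discard the types for which $g_x\equiv0$. If none remains, we are done. If exactly one remains, Claim 4(i) gives a contradiction.

Otherwise, choose a remaining type $x$, and an exponential $v$ that appears in another remaining type. By Claim 4(ii), $g_x(T)/v^T$ is not a function of $|T|$ alone. Some exchange of two products $i$ and $j$ therefore changes its value. Equivalently, the operator $D=v(j)E_i-v(i)E_j$ satisfies $Dg_x\not\equiv0$.

Apply $D$ to every type. It multiplies each exponential by a constant and annihilates $v$, so at most $L-1$ terms remain. The resulting functions satisfy the hypothesis on $I\setminus\{i,j\}$, with $L-1$ in place of $L$ and $\psi_{t+1}$ in place of $\psi_t$. By induction $Dg_x\equiv0$, a contradiction.

By (8), the statement applies to the difference of the two mixtures, with $L=2K$. We take $I=\mathcal U\setminus\{a\}$, and for the restricted version we also remove the no-purchase option. In both cases $|I|\ge n-2\ge n/2+4K$. Finally, if $n<8K+4$, then $\mathcal C_{8K+1}$ already contains every assortment with two or more products. $\square$

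The number of stock-outs must grow polynomially with $K$, as we prove in Appendix D.

**Theorem 6.** *For every $\ell\ge0$, there are two mixtures on $n=2\ell+3$ products, each with at most $2(\ell+1)^2+1$ segments, that agree on $\mathcal C_\ell$ but not on $\mathcal C_{\ell+1}$.*

## 6. Conclusions

Mallows smoothing supports extrapolation in two ways. Heavy smoothing makes every population predictable from few stock-outs, and Theorems 1–3 determine how heavy it must be. Light smoothing cannot do this for all populations, but it gives exact identification when the number of segments is bounded.

Three questions remain open. First, Theorem 5 concerns exact data, and we have not proved a version that tolerates sampling error. Second, Theorems 5 and 6 leave a gap between $\sqrt K$ and $K$. Third, Corollary 1 says what the data determine, but does not give an efficient algorithm for maximizing predicted revenue.

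## References

Axelsson, O., G. Lindskog. 1986. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* 48 499–523.

Blanchet, J., G. Gallego, V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* 64(4) 886–905.

Block, H. D., J. Marschak. 1960. Random orderings and stochastic theories of responses. *Contributions to Probability and Statistics*. Stanford University Press.

Chen, S., A. Moitra. 2019. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*. arXiv:1803.06521.

Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. 2024. Tight bounds for learning RUMs from small slates. *NeurIPS* 37.

Désir, A., V. Goyal, S. Jagabathula, D. Segev. 2021. Mallows-smoothed distribution over rankings approach for modeling choice. *Operations Research* 69(4) 1206–1227.

Doignon, J.-P., A. Pekeč, M. Regenwetter. 2004. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika* 69(1) 33–54.

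Falmagne, J.-C. 1978. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18(1) 52–72.

Farias, V. F., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science* 59(2) 305–322.

Feng, Y., Y. Tang. 2022. On a Mallows-type model for (ranked) choices. *NeurIPS* 35. arXiv:2207.01783.

Fligner, M. A., J. S. Verducci. 1986. Distance based ranking models. *Journal of the Royal Statistical Society B* 48(3) 359–369.

Linial, N., N. Nisan. 1990. Approximate inclusion-exclusion. *Combinatorica* 10(4) 349–365.

Liu, A., A. Moitra. 2018. Efficiently learning mixtures of Mallows models. *FOCS*. arXiv:1808.05731.

Mallows, C. L. 1957. Non-null ranking models. I. *Biometrika* 44 114–130.

Mao, C., Y. Wu. 2022. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics* 50(4). arXiv:2009.06784.

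Rieger, A., D. Segev. 2024. Quasi-polynomial time approximation schemes for assortment optimization under Mallows-based rankings. *Mathematical Programming* 208 111–171.

Scheid, A., J. Wan, G. Aridor, N. Kallus, A. Bibaut. 2026. Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.

Sturt, B. 2021. The value of robust assortment optimization under ranking-based choice models. arXiv:2112.05010.

Wu, Y., P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2) 857–883.

# Online Appendix

## Appendix A: Proof of Claim 3

**Part (i).** Let $y_-=q^N$ and $y_+=q^{d-j}$, and let $T_j$ be the Chebyshev polynomial of degree $j$. Define

$$
R(y)=\prod_{p=0}^{d-j-1}\Big(1-\frac y{q^p}\Big)\cdot T_j\Big(\frac{y_++y_--2y}{y_+-y_-}\Big)\Big/\,T_j\Big(\frac{y_++y_-}{y_+-y_-}\Big).
$$

This polynomial has degree $d$, satisfies $R(0)=1$, and has all its roots in $[q^N,1]$. It vanishes at $q^p$ for $p<d-j$. At the other nodes, the initial product and the Chebyshev numerator are both at most one in absolute value.

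Put $x=\theta(N-d+j)$. The argument of the denominator is $\coth(x/2)=\cosh(\ln\coth(x/4))$. The bound now follows from $T_j(\cosh w)=\cosh(jw)$.

**Part (ii).** For any $y_0<\dots<y_d$ among the nodes $q^0,\dots,q^N$, Lagrange interpolation at zero gives $\rho(N,d)\ge1/W$, where

$$
W=\sum_{j=0}^d\ \prod_{i\ne j}|1-y_j/y_i|^{-1}.
$$

The quantity $W$ depends only on the ratios $y_{j+1}/y_j$, and it is nonincreasing in each of them.

We first evaluate $W$ at the auxiliary points $\tilde y_j=\eta^2+j^2$. The term $j=0$ equals

$$
B=\prod_{i=1}^d(1+\eta^2/i^2)\le\frac{\sinh\pi\eta}{\pi\eta}.
$$

For $j\ge1$, we have $\prod_{i\ne j}|i^2-j^2|=(d-j)!\,(d+j)!/2\ge(d!)^2/2$. The $j$-th term is therefore at most $2B\eta^2/(\eta^2+j^2)$. It follows that

$$
W\le B\sum_{j\in\mathbb Z}\frac{\eta^2}{\eta^2+j^2}=B\,\pi\eta\coth\pi\eta\le\cosh\pi\eta.
$$

It remains to find actual nodes whose ratios are at least those of the $\tilde y_j$. For $0\le j<d$, let

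$$
G_j=\frac1\theta\ln\frac{\tilde y_{j+1}}{\tilde y_j}=\frac1\theta\int_j^{j+1}\frac{2x}{\eta^2+x^2}\,dx.
$$

Nodes whose consecutive exponents differ by $\lceil G_j\rceil$ exist provided $\sum_j\lceil G_j\rceil\le N$.

If $\eta=1/\theta$, then every $G_j\le1$, and the sum is $d\le N$. Otherwise, we use $G_j\le1$ for $j\ge2/\theta$ to obtain

$$
\sum_j\lceil G_j\rceil<d+\sum_{j<J}G_j=d+\frac1\theta\ln\Big(1+\frac{J^2}{\eta^2}\Big)=N+1.
$$

The left side is an integer, so it is at most $N$. $\square$

## Appendix B: The Lower Bound in Theorem 3

Let $d=\ell+1$ and $\delta=\min\{d,1/\theta\}\ge1$. Consider an integer $k$ with $1\le k\le(n-\ell)/2$, and put $N=n-k-1$. Since $n-\ell\ge3$, we have $d\le N$.

Let $x=\theta(N-d+1)$, so that $x+\theta d=\theta(n-k)\ge1/2$. We claim that $\eta=O(\delta e^{-x/2})$ in Claim 3(ii). If $x\ge1/4$, this follows from $J\le3\delta$. If $x<1/4$, then $\theta d>1/4$, and so $\eta\le1/\theta\le4\delta$.

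Now $\delta e^{-x/2}=\Lambda e^{\theta(k+1)/2}$. Theorem 2 with $s=k+1$ therefore gives, for an absolute constant $C_0$,

$$
A_2(\ell)\ge\tanh(\theta k/4)\cdot\exp\big(-C_0\Lambda e^{\theta k/2}\big).\tag{EC.1}
$$

**Case 1: $\Lambda\le1/e$.** Take $k=\lfloor\theta^{-1}\ln(1/\Lambda)\rfloor\ge1$. This choice is admissible because $\delta\ge1$ implies $\ln(1/\Lambda)\le\theta(n-\ell)/2$. We have $\theta k\ge1/2$ and $\sqrt\Lambda\le e^{-\theta k/2}\le\sqrt{e\Lambda}$. Since $\tanh(\theta k/4)=(1-e^{-\theta k/2})/(1+e^{-\theta k/2})$, both factors in (EC.1) are at least $e^{-O(\sqrt\Lambda)}$.

**Case 2: $\Lambda>1/e$.** Take $k=\lfloor\min\{1/\theta,(n-\ell)/2\}\rfloor\ge1$. Then $\theta k\le1$, and the right side of (EC.1) is at least $(\theta k/5)\,e^{-2C_0\Lambda}$. It suffices to show that $\ln(5/(\theta k))=O(\Lambda)$. If $\theta(n-\ell)\ge1/2$, this holds because $\theta k\ge1/8$. Otherwise $\theta\ell>1/2$, so $\Lambda\ge e^{-1/4}/(2\theta)$, and $\ln(5/(\theta k))\le\ln(5/\theta)=O(\Lambda)$. $\square$

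## Appendix C: Proof of Theorem 4

**Part (a).** Let $\ell+1=\lceil e^{\beta/2}\ln(4/\epsilon)\rceil$. Use the polynomial of Claim 3(i) with $j=d=\ell+1$. On exact data, its relative error is at most $2\tanh(\beta/4)^{\ell+1}\le\epsilon/2$.

Run Algorithm 1 on empirical frequencies, each accurate to within $\tau$. The error propagates as follows.

- The error in $u_t$ is at most $\binom nt2^t\tau\le2n^t\tau$.
- In step 3, $Z_{n,t}/(1-q^s)\le n^{t+1}$, $\binom{n+j}j_q\le(n+1)^j$, and $\binom{s+k}k_q\ge1$. The error in each $M_k$ is thus at most $2(n+1)^{2\ell+1}\tau$.
- The roots of $R$ lie in $[e^{-\beta},1]$, so $\sum_k|\lambda_k|\le(1+e^\beta)^{\ell+1}$.

For large $n$, the added error is therefore $n^{O(\ell+1)}\tau$, simultaneously for all $a$ and $S$. Observed assortments are predicted by their own frequencies.

Every choice probability is at least $\mathbb P(a|\mathcal U)\ge e^{-\beta}/n$, so some $\tau=n^{-O(\ell+1)}$ suffices. There are at most $n(n+1)^\ell$ frequencies to estimate. By Hoeffding's inequality and a union bound, $n^{O(\ell+1)}$ customers achieve this accuracy with probability at least $2/3$.

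**Part (b).** Let $d=\ell+1=\lceil c\kappa\rceil$ for a small absolute constant $c$. For large $n$, we have $\Lambda\le2(c\ln(1/\epsilon)+1)$. Appendix B and Theorem 2 give two populations with the same distribution of top-$d$ lists, whose probabilities for the specified pair differ by at least $e^{-C(\Lambda+\sqrt\Lambda)}$. This exceeds $2\epsilon$ when $c$ and $\epsilon_0$ are small enough. The procedure's transcripts under the two populations must then be at total variation distance at least $1/3$.

Couple the two experiments so that each customer has the same top-$d$ list in both. While the transcripts agree, the same products are withheld, and the next choices can differ only if all $d$ listed products are withheld. In each of the first $d$ steps of top-down sampling, a given product is selected with conditional probability at most $2e^\beta/n$. Each customer therefore separates the transcripts with probability at most $(2e^\beta/\sqrt n)^d\le n^{-d/3}$. At least $n^{d/3}/3$ customers are needed. $\square$

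## Appendix D: Proof of Theorem 6

All segments will share one modal ranking. We regard their probabilities as functions of $x=e^{-\theta_k}\in(0,1)$, with $[m]$ as in Section 5.1. Let

$$
D(x)=\prod_{m=\ell+3}^{2\ell+3}[m],\qquad V=\{Q/D:\ Q\text{ a polynomial},\ \deg Q\le\deg D\}.
$$

Then $\dim V\le2(\ell+1)^2+1$, and $V$ contains the constants. By top-down sampling, it also contains the probability of every top-$(\ell+1)$ list.

Fix $a$ and a set $T\not\ni a$ of size $\ell+1$. By (8), $f(T)$ equals a power of $x$ times $[\ell+1]!/([\ell+2]\,D(x))$. This rational function has a pole at a primitive $(\ell+2)$-th root of unity. The polynomial $D$ does not vanish there, since no integer from $\ell+3$ to $2\ell+3$ is divisible by $\ell+2$. Hence $f(T)\notin V$.

Choose $\dim V+1$ points of $(0,1)$ at which evaluation is injective on the span of $V$ and $f(T)$. There are signed weights on these points that annihilate $V$ but not $f(T)$. The weights sum to zero, so their positive and negative parts have equal mass, and each part has at most $\dim V$ points. After normalization, the two parts define mixtures with the same distribution of top-$(\ell+1)$ lists and different values of $f(T)$. They agree on $\mathcal C_\ell$ and disagree on $\mathcal C_{\ell+1}$. $\square$
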